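# Minimax Wasserstein Natural Gradient for ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an implicit model with the Wasserstein natural gradient requires estimating an information matrix from samples. Guarantees for kernel estimators assume that the solution of an elliptic equation is well approximated by the kernel space, and leave open which rates are possible for an actual network. We answer this question for piecewise affine generators of bounded size, such as ReLU networks, whose output density on a cube varies by a factor of at most $K$. In every dimension $d\ge2$, the minimax squared error from $N$ samples is of order $1/N$ if $K<3+2\sqrt2$, of order $(\log\log N)/N$ if $K=3+2\sqrt2$, and of order $N^{-\frac8\pi\arctan K^{-1/2}}$ if $K>3+2\sqrt2$. Hence no estimator has a polynomial rate with an exponent independent of $K$, even for a small invertible network with one trainable weight. The upper bound rests on a sharp gradient integrability theorem for elliptic equations with polyhedral interfaces, whose exponent does not depend on the dimension.

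## 1 Introduction

Natural gradient methods precondition the gradient of a loss by a metric on probability distributions (Amari, 1998). The Wasserstein metric (Li and Montúfar, 2018) suits implicit models, since it can be defined from the generator alone. Its information matrix, however, is the energy of the solution of an elliptic equation whose coefficient is the model density, and it usually has to be estimated.

Arbel et al. (2020) proposed a kernel estimator, the *kernelized Wasserstein natural gradient* (KWNG). They bound its squared error by $O(N^{-2/(4+c_*)})$, where $c_*$ measures how well the kernel space approximates that solution. They note that deep ReLU networks often meet their growth condition on the generator, but the value of $c_*$ for such networks is not determined. Saidi et al. (2026) study a related kernel projection onto gradient fields, and Bhattacharjee et al. (2026) prove sample lower bounds for the Fisher natural gradient. One might expect a better estimator to reach the rate $1/N$ for a network of fixed size. The model is then finite dimensional, whereas the classical slow rates for integral functionals come from infinite dimensional classes (Birgé and Massart, 1995).

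The question turns on elliptic regularity. Consider a scalar coefficient with values in $[1,K]$, where $K>1$, and put
$$\gamma=\frac4\pi\arctan K^{-1/2}\in(0,1).\tag{1}$$
In the plane, $\gamma$ is the optimal Hölder exponent of solutions (Piccinini and Spagnolo, 1972). It is attained at the corner of a checkerboard, a singularity familiar from interface problems (Kellogg, 1974; Petzoldt, 2001). For measurable planar coefficients, the optimal integrability exponent of the gradient is $2/(1-K^{-1/2})$ (Astala, 1994; Leonetti and Nesi, 1997; Faraco, 2003; see also Nesi et al., 2014). In higher dimensions, gradients are bounded when the interfaces are smooth and do not cross (Li and Vogelius, 2000), and integrability above $3$ is known at certain three-dimensional vertices (Haller-Dintelmann et al., 2011). We know of no earlier sharp exponent for general polyhedral interfaces when $d\ge3$.

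Here we show that this exponent is $2/(1-\gamma)$ in every dimension $d\ge2$, with an endpoint estimate that is uniform in the positions of the interfaces. We use it to determine, up to constants, the minimax risk for the Wasserstein natural gradient of a piecewise affine generator. The expected rate $1/N$ holds exactly when $\gamma>1/2$. Beyond that point, the contrast of the density enters the exponent of the rate.

Section 2 sets up the estimation problem. Section 3 presents the regularity theorem, the estimator and the minimax rate. Section 4 constructs the network behind the lower bound. Proofs are in the appendix.

## 2 Natural Gradient of Piecewise Affine Models

### 2.1 General Formulation

Fix $p\ge d\ge2$. Let $Q=[-1,1]^d$, and let $\nu$ be uniform on $[-1,1]^p$. An implicit model is a family $\rho_\theta=(h_\theta)_\#\nu$ with $\theta\in\mathbb R^q$. We work at one parameter value and write $h=h_\theta$ and $B=\nabla_\theta h_\theta\in\mathbb R^{d\times q}$.

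Suppose that $X=h(Z)$, with $Z\sim\nu$, has a density $\rho$ on $Q$ that is bounded above and away from zero. Define the *flux*
$$J(x)=\rho(x)\,\mathbb E[B(Z)\mid X=x],$$
with columns $J_1,\dots,J_q$. The definition used by Arbel et al. (2020) then takes the following form.

**Definition 1** (Wasserstein information matrix). Let $u_i\in H^1(Q)$ solve
$$\int_Q\rho\,\nabla u_i\cdot\nabla f=\int_QJ_i\cdot\nabla f\qquad\text{for all }f\in H^1(Q).\tag{2}$$
The information matrix is $G_{ik}=\int_Q\rho\,\nabla u_i\cdot\nabla u_k$. The natural gradient of a loss $\mathcal L$ is $G^{-1}g$, where $g=\nabla\mathcal L(\theta)$.

### 2.2 Generators with Bounded Contrast

The *cells* of a finite set of hyperplanes are the open convex regions into which they cut the domain. Let $\mathcal M$ be the class of models $M=(h,B)$ satisfying three conditions.

- **(A)** The maps $h$ and $B$ are affine on each cell of some set of at most $m$ hyperplanes, and $\|B\|\le1$.
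- **(B)** The law of $X$ is carried by $Q$ and has a density with $\operatorname{ess\,sup}_Q\rho\le K\operatorname{ess\,inf}_Q\rho$.
- **(C)** $G\succeq\eta I$, where $\eta>0$.

After rescaling $\theta$, a ReLU network satisfies (A), with $m$ determined by its architecture. We call $K$ the *contrast*.

An estimator $\hat v$ is a possibly randomized function of $g$ and of the pairs $(X_n,B_n)=(h(Z_n),B(Z_n))$, where $Z_1,\dots,Z_N$ are independent draws from $\nu$. This includes KWNG with any kernel, regularization and number of basis points. The minimax risk is
$$R_N=\inf_{\hat v}\ \sup_{M\in\mathcal M,\ \|g\|\le1}\mathbb E\,\|\hat v-G^{-1}g\|^2 .$$

## 3 Minimax Wasserstein Natural Gradient

We first bound the energy that a small set can carry. We then build an estimator around this bound and state its optimality.

### 3.1 Concentration of Energy

Near a point where interfaces meet, a solution of (2) is governed by a weighted eigenvalue problem on a sphere. The following inequality controls all such problems. The case $n=1$ is due to Piccinini and Spagnolo (1972).

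**Proposition 1.** *For $n\ge1$, measurable $w:\mathbb S^n\to[1,K]$ and $f\in H^1(\mathbb S^n)$,*
$$\int w|\nabla f|^2\ \ge\ n\gamma^2\inf_{c\in\mathbb R}\int w(f-c)^2 .$$

The inequality implies that junctions of codimension three or more concentrate less energy, for a given volume, than a checkerboard edge. This leads to our regularity theorem.

**Theorem 2.** *Let $a:Q\to[1,K]$ and $j:Q\to\mathbb R^d$, with $|j|\le1$, be polynomials of degree at most $D$ on each cell of a set of $m$ hyperplanes. Let $u\in H^1(Q)$ satisfy $\int a\nabla u\cdot\nabla f=\int j\cdot\nabla f$ for all $f\in H^1(Q)$. Then, for every measurable $S\subset Q$,*
$$\int_S|\nabla u|^2\le C\,|S|^{\gamma},\qquad C=C(d,K,m,D).$$

Equivalently, $\nabla u$ is bounded in weak $L^{2/(1-\gamma)}$. The cells may be arbitrarily thin and the angles arbitrarily small. Proposition 5 shows that $\gamma$ cannot be increased, for any $d\ge2$ and $K>1$.

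### 3.2 A Weighted Minimum Distance Estimator

We use the minimum distance principle of Yatracos (1985), with each candidate model tested most strictly where its own energy concentrates. For $M\in\mathcal M$, put
$$F_M=(\rho,J),\qquad \omega_M(S)=\int_S\Big(1+\sum_i|\nabla u_i|^2\Big).$$
We regard $F_M(x)$ and $Y_n=(1,B_n)$ as vectors in $\mathbb R^{1+dq}$. By Lemma 9, $F_M$ is a polynomial of degree at most $D=p-d+1$ on each cell of some $m'$ hyperplanes, where $m'$ depends only on $m,p,d,q$.

Let $\mathcal T$ be the set of pairs $(S,\psi)$ with the following properties. The set $S$ is the intersection of $Q$ with at most $2m'$ half-spaces, and $|S|>1/N$. The function $\psi$ is an $\mathbb R^{1+dq}$-valued polynomial of degree at most $D$, with $|\psi|\le1$ on $S$. All coefficients are rational, so $\mathcal T$ is countable. Define
$$\Delta_M(S,\psi)=\Big|\frac1N\sum_{n=1}^N1_S(X_n)\,\psi(X_n)\cdot Y_n-\int_S\psi\cdot F_M\Big|,$$
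$$\mathcal D(M)=\sup_{(S,\psi)\in\mathcal T}\omega_M(S)^{1/2}\,|S|^{\gamma/2-1}\,\Delta_M(S,\psi).$$
The estimator is
$$\hat v=G_{\hat M}^{-1}g,\qquad\text{where }\hat M\in\mathcal M\text{ and }\ \mathcal D(\hat M)\le\inf_{\mathcal M}\mathcal D+1/N.\tag{3}$$
The criterion is continuous in $F_M\in L^2(Q)$, so $\hat M$ can be chosen measurably from a countable dense family. The weights are designed to give the following deterministic bound.

**Proposition 3.** *For all $M,M'\in\mathcal M$ and all data,*
$$\|G_M-G_{M'}\|\le C\big(\mathcal D(M)+\mathcal D(M')+N^{-\gamma}\big).$$

### 3.3 Theory

Since $\tan(\pi/8)=\sqrt2-1$, we have $\gamma=1/2$ exactly when $K=3+2\sqrt2$. Set
$$r_N^2=\begin{cases}1/N,&K<3+2\sqrt2,\\ (\log\log N)/N,&K=3+2\sqrt2,\\ N^{-2\gamma},&K>3+2\sqrt2.\end{cases}$$

**Theorem 4.** *Let $p\ge d\ge2$ and $K>1$. The following hold for all large $N$, with positive constants independent of $N$.*

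1. *For all $q,m,\eta$, the estimator (3) has risk at most $Cr_N^2$, uniformly over $\mathcal M$ and $\|g\|\le1$.*
2. *If $q=1$, $m$ exceeds an absolute constant and $\eta\le\eta_0(K)$, then $R_N\ge c\,r_N^2$.*
3. *In the setting of part 2, the minimax risk is at least $cN^{-2\gamma}$ even if the estimator also observes $Z_n$, $\nabla_zh(Z_n)$ and the whole map $\theta\mapsto h_\theta(Z_n)$.*

*The lower bounds use only bi-Lipschitz ReLU generators of one fixed architecture, and the loss $\mathcal L(\theta)=\int x_1\,d\rho_\theta$.*

### 3.4 Practical Considerations

**Size of the effect.** At contrast $K=100$ we have $\gamma\approx0.127$, so halving $r_N$ takes more than $200$ times as many samples. The contrast is a property of $\rho_\theta$, so no reparametrization removes it. The effect needs $d\ge2$, because in one dimension $u_i'=J_i/\rho$ is bounded.

**Scope.** The lower bounds concern methods that evaluate the generator at random latent points, as KWNG does. They do not cover methods that inspect the weights or choose latent points adaptively. The estimator (3) uses knowledge of the class, and we do not claim that it is computationally efficient.

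## 4 A Checkerboard Generator

Take $p=d=2$. In higher dimensions, the generator passes coordinates $3,\dots,d$ through unchanged and ignores the remaining latent coordinates.

**The base model.** Let $a_+=2K/(K+1)$ and $a_-=2/(K+1)$. On the first quadrant of $Q$, define
$$T(x)=\begin{cases}(x_1,\ a_+x_2),&a_+x_2\le x_1,\\ (2x_1-a_+x_2,\ x_1),&x_2\le x_1\le a_+x_2,\\ (a_-x_1,\ x_2),&x_1\le x_2,\end{cases}$$
and extend $T$ by reflection in both axes. This is a positively homogeneous, piecewise linear homeomorphism of $Q$. The generator $h^0=T^{-1}$ has density $\rho_0=\frac14\det\nabla T$. It equals $a_+/4$ on the *heavy* sectors $\{|x_1|>|x_2|\}$ and $a_-/4$ on the *light* sectors $\{|x_1|<|x_2|\}$.

**The perturbations.** Let $R$ be a square centered at $T(\frac14,\frac14)$, with one diagonal on the ray from the origin through that point. This diagonal splits $R$ into two halves. Let $S_+$ and $S_-$ be their preimages under $T$, on the heavy and light sides respectively. Fix $R$ so small that $S_+\cup S_-$ lies in the open first quadrant and in $\{\frac14<|x|<\frac12\}$, and that $|x|^{2\gamma-2}$ varies on it by a factor less than $K$.

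For $0<\delta\le1$ and $0\le t\le\min(\frac12,1-\frac1K)$, let $\Psi_{\delta,t}$ be the identity outside $\delta R$. Inside $\delta R$, it moves the center a fraction $t$ of the way to the vertex on the heavy side, and is affine on the four triangles between the diagonals. The generator $h^{\delta,t}=(\Psi_{\delta,t}\circ T)^{-1}$ agrees with $h^0$ outside $\delta R$. Its density is
$$\rho_{\delta,t}=\rho_0\,(1+t\chi_\delta),\qquad\chi_\delta=1_{\delta S_-}-1_{\delta S_+},$$
which again takes values in $[a_-/4,a_+/4]$.

**The trainable weight.** For each of these generators $h$, set
$$h_\theta=h+\theta\,b\circ h,\qquad b(x)=\big(|x_2|-|x_1|-\tfrac12\big)_+e_1,$$
and work at $\theta=0$. A continuous piecewise affine function on a convex set is a maximum of minima of its affine pieces (Ovchinnikov, 2002). Hence all these models are ReLU networks of one architecture, with weights bounded in terms of $K$, and $\theta$ is a weight of the last layer. They satisfy (A) and (B).

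**Proposition 5.** *Let $u$ solve (2) for the base model, and let $G_0$ and $G_{\delta,t}$ be the information of the base and perturbed models. There are $\delta_0,t_0,c>0$ such that, for $\delta\le\delta_0$ and $t\le t_0$,*
$$\int_{\{x_1^2+x_2^2<\delta^2\}}|\nabla u|^2\ge c\,\delta^{2\gamma},\qquad G_0-G_{\delta,t}\ge c\,t\,\delta^{2\gamma}.$$

Thus a change on a latent set of probability $1/N$ moves the information by order $N^{-\gamma}$. The same example limits the exponent in Assumption 1 of Arbel et al. (2020).

**Corollary 6.** *Let $\mathcal H$ be the space of a kernel $k$ with $\partial_i\partial_{i+d}k(x,x)$ bounded. Suppose that for each $\kappa>0$ there is $f\in\mathcal H$ with $\|\nabla u-\nabla f\|_{L^2(\rho_0)}\le C\kappa$ and $\|f\|_{\mathcal H}\le C\kappa^{-c_*}$. Then $c_*\ge1/\gamma-1$.*

For this network, their guarantee is therefore at best $N^{-2\gamma/(1+3\gamma)}$, whichever kernel is used. Theorem 4 shows that on $\mathcal M$ this can be improved to $r_N^2$, and no further.

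## A Preliminaries

### A.1 Notation

We put $\beta=1-\gamma$. We write $\mathbb B_r$ for an open ball of radius $r$, $\operatorname{avg}_S$ for an average over $S$, and $w_S$ for the minimal width of a convex body $S$. Positive constants $c,C$ may change from line to line and depend only on $d,p,q,K,m,D,\eta$.

### A.2 Standard Results

We use Caccioppoli's inequality, interior Schauder estimates and the strong maximum principle (Gilbarg and Trudinger, 2001, Chapter 8), together with four further facts.

**(I)** If $f$ is a polynomial of degree at most $D$ and $S$ is a convex body, then
$$|S|\sup_S|f|^2\le C\int_S|f|^2,\qquad\sup_S|\nabla f|\le Cw_S^{-1}\sup_S|f|.$$
Both follow from John's theorem and the equivalence of norms on polynomials.

**(II)** The image of Lebesgue measure on an $n$-simplex under an affine map of rank $d$ into $\mathbb R^d$ has a density. It is a polynomial of degree at most $n-d$ on every open connected set that meets no convex hull of $d$ images of vertices (Micchelli, 1980).

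**(III)** There is $P_0>2$ such that, if $1\le a\le K$, $|j|\le1$ and $\operatorname{div}(a\nabla u-j)=0$ in $\mathbb B_s$, then
$$\big(\operatorname{avg}_{\mathbb B_{s/2}}|\nabla u|^{P_0}\big)^{1/P_0}\le C\big(\operatorname{avg}_{\mathbb B_s}|\nabla u|^2\big)^{1/2}+C$$
(Meyers, 1963).

**(IV)** Let $\mathcal F$ be a countable VC-subgraph class of bounded index. Suppose that $|f|\le1_U$ and $\mathbb Ef^2\le s$ for all $f\in\mathcal F$, where $s\ge1/N$. With probability at least $1-e^{-t}$, the empirical means $\mathbb E_Nf$ satisfy
$$\sup_{\mathcal F}|\mathbb E_Nf-\mathbb Ef|\le C\sqrt{\frac sN}\left(\log\Big(e+\frac{\mathbb P(U)}s\Big)+\sqrt t+\frac t{\sqrt{Ns}}\right).$$
This combines Corollary 5.1 of Chernozhukov et al. (2014) with the inequality of Bousquet (2002).

## B Proofs

### B.1 The Inequality on the Sphere

*Proof of Proposition 1.* **Step 1: an interval.** Let $y$ be the odd function on $(-\frac\pi2,\frac\pi2)$ given by
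$$y(\vartheta)=K\gamma\tan(\gamma\vartheta)\ \text{ on }[0,\tfrac\pi4],\qquad y(\vartheta)=\gamma\cot\big(\gamma(\tfrac\pi2-\vartheta)\big)\ \text{ on }[\tfrac\pi4,\tfrac\pi2).$$
By (1), both expressions equal $\gamma\sqrt K$ at $\pi/4$. We have $y'=y^2/K+\gamma^2K$ where $y^2\le\gamma^2K$, and $y'=y^2+\gamma^2$ elsewhere. In each case $y'$ is the larger of the two expressions. By convexity in $w$, it follows that $y'\ge y^2/w+\gamma^2w$ for all $w\in[1,K]$. Hence
$$wf'^2-\gamma^2wf^2+(yf^2)'\ \ge\ w\,(f'+yf/w)^2\ \ge0 .$$
If $f$ is Lipschitz and vanishes at $\pm\pi/2$, then $yf^2$ tends to zero there. Integration gives $\int wf'^2\ge\gamma^2\int wf^2$.

**Step 2: a hemisphere.** Put $\Phi(s)=\min(s,Ks)$ and
$$\mathcal E(f)=\int_{\mathbb S^n}\Phi\big(|\nabla f|^2-n\gamma^2f^2\big)=\min_{1\le w\le K}\int_{\mathbb S^n}w\big(|\nabla f|^2-n\gamma^2f^2\big).$$
Suppose that $f$ is Lipschitz and vanishes on $\{x_1\le0\}$. Then Step 1 applies on every great circle. Following Croke (1980), we average over great circles. The squared derivative in a uniform tangent direction has mean $|\nabla f|^2/n$, so $\mathcal E(f)\ge0$.

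**Step 3: sets of half measure.** Let $f\ge0$ be Lipschitz and positive on at most half of the sphere. We use the polarization argument of Baernstein and Taylor (1976). Given a reflection $\varsigma$ that moves $e_1$, polarization replaces $f$ by $\max(f,f\circ\varsigma)$ on the side of $e_1$, and by the minimum on the other side. This operation does not increase the Lipschitz constant and is continuous in the uniform norm. It preserves the joint law of $(f,|\nabla f|)$, because at almost every pair $\{x,\varsigma x\}$ it either keeps or exchanges these values.

The uniform closure of the iterated polarizations of $f$ is therefore compact and stable under polarization. Let $f^*$ maximize $\int x_1f^*$ on it. If $x_1>z_1$, then $f^*(x)\ge f^*(z)$, since otherwise the reflection exchanging $x$ and $z$ would increase the integral. As $f^*$ has the same law as $f$, it must vanish on $\{x_1\le0\}$.

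Thus, for every $\epsilon>0$, some iterated polarization $\tilde f$ has $(\tilde f-\epsilon)_+=0$ on $\{x_1\le0\}$. Step 2 gives $\mathcal E((f-\epsilon)_+)=\mathcal E((\tilde f-\epsilon)_+)\ge0$. Letting $\epsilon\to0$ gives $\mathcal E(f)\ge0$.

For a general Lipschitz $f$ with median $c$, apply this to the positive and negative parts of $f-c$ and add. Density extends the result to $H^1$. ∎

### B.2 Decay of Energy

For $1\le k\le d$, call $a_0:\mathbb R^d\to[1,K]$ a *$k$-cone* if it is homogeneous of degree zero and depends only on the projection onto a $k$-dimensional subspace $V$. Put $\alpha_1=1$. For $k\ge2$, let $\alpha_k\in(0,1)$ solve $\alpha(\alpha+k-2)=(k-1)\gamma^2$. With $\beta_k=1-\alpha_k$, we have
$$\beta_2=\beta,\qquad 2\beta_k<k\beta\quad\text{for }k\ne2.\tag{4}$$
Indeed, for $k\ge3$ the number $s=1-k\beta/2$ satisfies
$$s(s+k-2)=k-1-\tfrac{k^2}4(1-\gamma^2)<(k-1)\gamma^2,$$
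so $s<\alpha_k$.

**Lemma 7.** *If $a_0$ is a $k$-cone and $v\in H^1(\mathbb B_1)$ solves $\operatorname{div}(a_0\nabla v)=0$, then for $0<\tau\le1$,*
$$\operatorname{avg}_{\mathbb B_\tau}a_0|\nabla v|^2\le\tau^{-2\beta_k}\operatorname{avg}_{\mathbb B_1}a_0|\nabla v|^2 .$$

*Proof.* Let $(\varphi_l)$ be an orthonormal eigenbasis in $L^2(\mathbb S^{d-1},a_0)$ for the form $\int a_0|\nabla\varphi|^2$. Write its eigenvalues as $\lambda_l(\lambda_l+d-2)$, with $0=\lambda_0<\lambda_1\le\cdots$, and put $v_l=r^{\lambda_l}\varphi_l$. Integration in polar coordinates gives
$$\int_{\mathbb B_1}a_0\nabla v_l\cdot\nabla f=\lambda_l\int_{\mathbb S^{d-1}}a_0\varphi_lf\qquad\text{for all }f\in H^1(\mathbb B_1).$$
So the $v_l$ are solutions, their gradients are orthogonal with weight $a_0$ on every centered ball, and every solution is a series in them. This proves the estimate with the factor $\tau^{2\lambda_1-2}$.

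It remains to show $\lambda_1\ge\alpha_k$, and we may assume $\lambda_1<1$. For $e\perp V$, difference quotients and Caccioppoli's inequality show that $\partial_ev_1$ is an $H^1_{\rm loc}$ solution. It is homogeneous of negative degree, so the estimate just proved forces it to vanish. Hence $v_1$ is a homogeneous solution on $V$.

If $k=1$, then $a_0v_1'$ is constant, which is incompatible with $0<\lambda_1<1$. If $k\ge2$, then $v_1$ restricts to a weighted eigenfunction on $\mathbb S^{k-1}$, with eigenvalue $\lambda_1(\lambda_1+k-2)>0$. Proposition 1 bounds this below by $(k-1)\gamma^2$. ∎

The next lemma is a comparison estimate of the kind used by Caffarelli and Peral (1998). To reach the endpoint exponent, we keep its leading constant exact.

**Lemma 8.** *There is $\sigma\in(0,1)$ with the following property. Let $1\le a\le K$, $|j|\le1$ and $\operatorname{div}(a\nabla u-j)=0$ in $\mathbb B_r$. Put $E(r)=(\operatorname{avg}_{\mathbb B_r}a|\nabla u|^2)^{1/2}$. If $\operatorname{avg}_{\mathbb B_r}|a-a_0|\le\epsilon$ for a $k$-cone $a_0$ with the same center, then*
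$$E(r/2)\le2^{\beta_k}(1+C\epsilon^\sigma)E(r)+C .$$

*Proof.* Rescale to $r=1$ and write $E=E(1)$. Put $\sigma=(1-2/P_0)/(d+2)$ and $s=\epsilon^\sigma$. We may assume $0<s<1/4$, since $E(1/2)\le2^{d/2}E$ always holds.

Cover $\mathbb B_{1-s}$ by balls of radius $s/2$. Fact (III) gives $\|\nabla u\|_{L^{P_0}(\mathbb B_{1-s})}\le Cs^{-d/2}(E+1)$. By Hölder's inequality,
$$\int_{\mathbb B_{1-s}}|a-a_0||\nabla u|^2\le C\epsilon^{1-2/P_0}s^{-d}(E+1)^2=Cs^2(E+1)^2.\tag{5}$$
Let $v$ solve $\operatorname{div}(a_0\nabla v)=0$ with $w=u-v\in H^1_0(\mathbb B_{1-s})$. Then
$$\int a_0|\nabla w|^2=\int(a_0-a)\nabla u\cdot\nabla w+\int j\cdot\nabla w,$$
so $\|\nabla w\|_{L^2}\le CsE+C$. We now use (5) to exchange $a$ and $a_0$, Lemma 7 for $v$, and the fact that $v$ minimizes the $a_0$-energy:
$$\begin{aligned}E(1/2)&\le\big(\operatorname{avg}_{\mathbb B_{1/2}}a_0|\nabla v|^2\big)^{1/2}+CsE+C\\&\le2^{\beta_k}\big(\operatorname{avg}_{\mathbb B_{1-s}}a_0|\nabla u|^2\big)^{1/2}+CsE+C\\&\le2^{\beta_k}(1+Cs)E+C.\qquad∎\end{aligned}$$

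### B.3 Gradient Integrability

*Proof of Theorem 2.* Reflect $a$ and $u$ evenly across the faces of $Q$, and reflect $j$ as a vector field. The equation then holds in $3Q$. Enlarge the list of hyperplanes by their reflections and by the faces of $Q$, and still call their number $m$. Write them as $\{\ell_i=0\}$, where $\ell_i$ is affine with unit gradient $n_i$. Cells are now taken in $3Q$.

Fix $x\in Q$ outside these hyperplanes, and put $t_i=|\ell_i(x)|$. All balls are centered at $x$. Testing the equation with $u$ gives $E(1)\le C$.

**Step 1: approximation by cones.** For $r\le1$, put $I_r=\{i:t_i<r\}$ and
$$\zeta(r)=\sum_{i\in I_r}\frac{t_i}r+\sum_{\text{cells }S}\min\Big(\frac r{w_S},\frac{w_S}r\Big).$$
Summing geometric series gives $\sum_{r\text{ dyadic}}\zeta(r)^\sigma\le C$.

Suppose that every $n_i$ with $i\in I_r$ is within distance $\epsilon$ of a $k$-dimensional subspace $V$. On each cell $S$ meeting $\mathbb B_r$, replace $a$ by one of its values on $S\cap\mathbb B_r$. The average error over the ball is at most $Cr/w_S$ by (I). It is also at most $Cw_S/r$, since $|S\cap\mathbb B_r|\le Cw_Sr^{d-1}$.

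The resulting coefficient is a function of the signs of $(\ell_i)_{i\in I_r}$. Give it the value $1$ on sign patterns that do not occur. Now replace each $\ell_i(z)$ by $(\Pi_Vn_i)\cdot(z-x)$, where $\Pi_V$ is the projection onto $V$. Within $\mathbb B_r$, this changes a sign only in the slab $\{|\ell_i|\le t_i+\epsilon r\}$. We obtain a $k$-cone $a_0$ with $\operatorname{avg}_{\mathbb B_r}|a-a_0|\le C(\epsilon+\zeta(r))$. By Lemma 8, for a constant $C_1$,
$$E(r/2)\le\mu_rE(r)+C,\qquad\log_2\mu_r^2=2\beta_k+C_1\epsilon^\sigma+C_1\zeta(r)^\sigma.\tag{6}$$

**Step 2: a pointwise bound.** By (4), we can fix $\beta'\in(0,\beta)$ with $2\beta_k<k\beta'$ for all $k\ne2$. Fix $1/\beta<P<P'<1/\beta'$, and define $L$ by $1/P=1/P'+m/L$. Choose $0<\xi<d^{-1/2}$ so small that
$$C_1\xi^\sigma\le\frac1{2L},\qquad 2\beta_k+C_1\xi^\sigma\le k\beta'\quad(k\ne2).$$

Go through the hyperplanes in increasing order of $t_i$. Select one whenever its normal is at distance at least $\xi$ from the span of the normals already selected. For each coordinate direction, some face of $Q$ with that normal has $t_i\le1$. No proper subspace is within $\xi$ of all coordinate vectors. We therefore select exactly $d$ indices $i_1,\dots,i_d$, at distances $s_1\le\dots\le s_d\le1$. Put $s_{d+1}=1$ and $V_k=\operatorname{span}(n_{i_1},\dots,n_{i_k})$.

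For $s_k<r\le s_{k+1}$, every normal indexed by $I_r$ is at distance less than $\xi$ from $V_k$. Write $\epsilon_i=\operatorname{dist}(n_i,V_2)$. Then the recursion in (6) holds with the possibly larger factors
$$\log_2\mu_r^2=C_1\zeta(r)^\sigma+\begin{cases}k\beta',&k\ne2,\\ 2\beta+C_1\sum_{i\in I_r}\epsilon_i^\sigma,&k=2.\end{cases}$$

Iterate over the dyadic $r\in(s_1,1]$, ending at a radius $r_0\in(s_1/2,s_1]$. Since $\mu_r\ge2^{\beta'/2}$, the additive constants sum geometrically, and $E(r_0)\le C\prod_r\mu_r$. On $\mathbb B_{r_0}$, both $a$ and $j$ are bounded polynomials. By (I) and the rescaled Schauder estimate, $|\nabla u(x)|\le C(E(r_0)+1)$.

There are at most $1+\log_2(1/t_i)$ dyadic radii in $(t_i,1]$ when $t_i<1$. Consequently,
$$|\nabla u(x)|^2\le C\Lambda\,\Big(\frac{s_3}{s_2}\Big)^{2(\beta-\beta')}\prod_{k=1}^d\Big(\frac{s_{k+1}}{s_k}\Big)^{k\beta'}\le C\,\Gamma H,$$
where
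$$\Lambda=\prod_{i:\,0<\epsilon_i<\xi}\min(1,t_i)^{-C_1\epsilon_i^\sigma},\qquad\Gamma=\Big(\frac{s_2}{s_1}\Big)^{\beta'}s_2^{-2\beta},\qquad H=\Lambda\prod_{k=3}^ds_k^{-\beta'}.$$

**Step 3: integration.** There are at most $m^d$ possible tuples $(i_1,\dots,i_d)$, so it suffices to treat the points $x$ that select a given one. Use the coordinates $y_k=\ell_{i_k}(x)$, whose Jacobian lies between $\xi^{d-1}$ and $1$ in absolute value. Then $s_k=|y_k|$. The substitution $s_1=\tau s_2$ gives
$$\big|\{(y_1,y_2):|y_1|\le|y_2|,\ \Gamma>\lambda\}\big|\le C\lambda^{-1/\beta}\int_0^1\tau^{-\beta'/\beta}d\tau\le C\lambda^{-1/\beta}.\tag{7}$$

We claim that $\int H^P\le C$ on each slice of $Q$ with $(y_1,y_2)$ fixed. If $d=2$, then $H=1$. Otherwise, $\prod_{k\ge3}s_k^{-\beta'}$ is bounded in $L^{P'}$ of the slice, because $P'\beta'<1$. On the slice, $\ell_i$ is affine with slope $\epsilon_i$. With $\kappa=LC_1\epsilon_i^\sigma\le1/2$, we get
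$$\int_{\rm slice}\min(1,|\ell_i|)^{-\kappa}\le C\epsilon_i^{-\kappa}\le C,$$
since $\epsilon^\sigma\log(1/\epsilon)$ is bounded on $(0,1)$. So each factor of $\Lambda$ has a bounded $L$-th moment on the slice, and Hölder's inequality proves the claim.

Markov's inequality on each slice, followed by (7) and $P\beta>1$, shows that the points with this tuple and with $\Gamma H>\lambda$ have volume at most
$$C\int_{|y_1|\le|y_2|}\min\big(1,(\Gamma/\lambda)^P\big)\,dy_1dy_2\le C\lambda^{-1/\beta}\int_0^1\tau^{-1/(P\beta)}d\tau\le C\lambda^{-1/\beta}.$$
Finally,
$$\int_S|\nabla u|^2\le\int_0^\infty\min\big(|S|,C\lambda^{-1/\beta}\big)\,d\lambda\le C|S|^{1-\beta}.\qquad∎$$

### B.4 The Upper Bound

**Lemma 9.** *For $M\in\mathcal M$, the function $F_M$ is a polynomial of degree at most $p-d+1$ on each cell of some $m'=m'(m,p,d,q)$ hyperplanes. Moreover, there is a constant $C_0$ such that $\omega_M(S)\le C_0|S|^\gamma$ for all measurable $S\subset Q$.*

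*Proof.* On each latent cell $h$ has rank $d$, since $X$ has a density. Triangulate the cell and apply (II) to obtain the claim for $\rho$. For an entry of $J$, apply (II) to the polytope under the graph of the positive affine function $2+B_{ik}$ on each cell, and subtract $2\rho$ from the total. Since $|J_i|\le\rho$, Theorem 2 applies with $a=\rho/\operatorname{ess\,inf}\rho$ and gives the bound on $\omega_M$. ∎

*Proof of Proposition 3.* Primes refer to $M'$. For a unit vector $v$, put $u=\sum_iv_iu_i$ and $j=Jv$. Testing each model's equation with the other's solution gives
$$v^\top(G'-G)v=\int(j'-j)\cdot(\nabla u+\nabla u')-\int(\rho'-\rho)\nabla u\cdot\nabla u'.\tag{8}$$
Let $S$ range over the boundedly many cells of the combined $2m'$ hyperplanes. By Cauchy–Schwarz,
$$\|G'-G\|\le C\sum_S\sqrt{\omega(S)\omega'(S)}\,\sup_S|F'-F|.$$
A cell with $|S|\le1/N$ contributes at most $CN^{-\gamma}$.

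For $(S,\psi)\in\mathcal T$, the triangle inequality and Lemma 9 give
$$\frac{\sqrt{\omega(S)\omega'(S)}}{|S|}\Big|\int_S\psi\cdot(F'-F)\Big|\le\sqrt{C_0}\,\big(\mathcal D(M)+\mathcal D(M')\big).$$
By continuity, this also holds for pairs with real coefficients. On a cell with $|S|>1/N$ and $F'\ne F$, take $\psi=(F'-F)/\sup_S|F'-F|$ and apply (I). ∎

Searching over all locations of a small set would normally cost a logarithm. The next lemma removes this cost, because convex sets of large energy have few possible locations.

**Lemma 10.** *Fix $M\in\mathcal M$, $s>0$ and $0<\epsilon\le1/2$. The convex sets $S\subset Q$ with $s\le|S|\le2s$ and $\omega_M(S)\ge\epsilon C_0|S|^\gamma$ all lie in one set of volume at most $C\epsilon^{-C}s$.*

*Proof.* Let $A$ be the set where the density of $\omega_M$ exceeds $\lambda=\frac12\epsilon C_0(2s)^{-\beta}$. From $\lambda|A|\le C_0|A|^\gamma$ we get $|A|\le2s(2/\epsilon)^{1/\beta}$. Each $S$ in the family satisfies
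$$\omega_M(S\cap A)\ge\omega_M(S)-\lambda|S|\ge\tfrac12\epsilon C_0s^\gamma,$$
so $|S\cap A|\ge(\epsilon/2)^{1/\gamma}s$. With $\kappa=\frac12(\epsilon/2)^{1/\gamma+1/\beta}$, it follows that $|S\cap A|\ge\kappa|A|$ and $|A|\ge\kappa|S|$.

Suppose that members $S_1,\dots,S_n$ have pairwise intersections of volume at most $\kappa^2|A|/2$. Put $\Sigma=\sum_i|S_i\cap A|/|A|\ge n\kappa$. Cauchy–Schwarz for $\sum_i1_{S_i}$ on $A$ gives
$$\Sigma^2\le\Sigma+n^2\kappa^2/2\le\Sigma+\Sigma^2/2,$$
so $n\le2/\kappa$. Take a maximal such subfamily. Every member $S$ then meets some $S_i$ in a convex set $W$ with $|W|\ge\kappa^3|S|/2$.

Choose affine coordinates in which $\mathbb B_1\subset W\subset\overline{\mathbb B}_d$. If $S$ contains a point at distance $\tau$ from the origin, convexity gives $|S|\ge c\tau$. Hence $\tau\le C\kappa^{-3}$, and
$$S\subset S_i+C\kappa^{-3}(S_i-S_i).$$
By John's theorem, the right side has volume at most $C\kappa^{-3d}|S_i|$. Summing over $i$ proves the lemma. ∎

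*Proof of Theorem 4, part 1.* Let $M$ be the true model. Put $s_i=2^i/N$ for $0\le i\le I$, where $I$ is the largest index with $s_I\le|Q|$. For $l\ge1$, let $\mathcal T_{i,l}$ consist of the pairs in $\mathcal T$ with
$$s_i\le|S|<2s_i,\qquad2^{-l}<\frac{\omega_M(S)}{C_0|S|^\gamma}\le2^{1-l}.$$

The functions $(x,y)\mapsto1_S(x)\psi(x)\cdot y$ form a VC-subgraph class of bounded index, since they are built from boundedly many half-spaces and a finite dimensional vector space. On $\mathcal T_{i,l}$ their second moments are at most $Cs_i$. By Lemma 10, they have an envelope $C1_U$ with $\mathbb P(U)\le C2^{Cl}s_i$.

Put $n_i=2\log(2+\min(i,I-i))$, so that $\sum_ie^{-n_i}\le C$ and $n_i2^{-i/2}\le C$. For $\tau\ge1$, apply (IV) with $t=\tau+l+n_i$. With probability at least $1-Ce^{-\tau}$, for all $i$ and $l$,
$$\sup_{\mathcal T_{i,l}}\Delta_M\le C\big(\tau+l+\sqrt{n_i}\big)\sqrt{s_i/N}.$$
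The weight in $\mathcal D(M)$ is at most $C2^{-l/2}s_i^{\gamma-1}$ on $\mathcal T_{i,l}$. On the same event, therefore,
$$\mathcal D(M)\le C\tau N^{-1/2}\max_{0\le i\le I}\sqrt{n_i}\,s_i^{\gamma-1/2}.$$
The maximum is $O(1)$ if $\gamma>1/2$, $O(\sqrt{\log\log N})$ if $\gamma=1/2$, and $O(N^{1/2-\gamma})$ if $\gamma<1/2$. Integrating over $\tau$ gives $\mathbb E\,\mathcal D(M)^2\le Cr_N^2$.

Since $\mathcal D(\hat M)\le\mathcal D(M)+1/N$, Proposition 3 gives $\mathbb E\|G_{\hat M}-G_M\|^2\le Cr_N^2$. By (C), $\|G_{\hat M}^{-1}-G_M^{-1}\|\le\eta^{-2}\|G_{\hat M}-G_M\|$, which completes the proof. ∎

### B.5 The Lower Bound

By uniqueness in (2), the potentials of the models in Section 4 depend only on $(x_1,x_2)$. We may therefore take $p=d=2$. Since $b$ vanishes on $\mathbb B_{1/2}$, all these models have the same flux $j=\rho_0b$.

*Proof of Proposition 5.* Normalize $u$ to have mean zero. By symmetry, $u$ is odd in $x_1$ and even in $x_2$. The field $b$ is supported in the light sectors, so integration by parts in $x_1$ gives
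$$\int_Q\rho_0\nabla u\cdot\nabla f=\frac{a_-}4\int_{Q\cap\{|x_2|-|x_1|>1/2\}}\operatorname{sign}(x_1)\,f .$$
Testing with $f=\max(-u,0)1_{\{x_1>0\}}$ shows that $u\ge0$ on $\{x_1>0\}$. There $u$ is a nonzero supersolution, so it is positive by the strong maximum principle.

In $\mathbb B_{1/2}$, expand $u$ as in Lemma 7. By symmetry, the angular factors are eigenfunctions of the weighted Sturm–Liouville problem on $[0,\pi/2]$ with a Neumann condition at $0$ and a Dirichlet condition at $\pi/2$. Consider the classical checkerboard mode
$$\varphi(\vartheta)=\cos(\gamma\vartheta)\ \text{ on }[0,\tfrac\pi4],\qquad\varphi(\vartheta)=\sqrt K\sin\big(\gamma(\tfrac\pi2-\vartheta)\big)\ \text{ on }[\tfrac\pi4,\tfrac\pi2].$$
By (1), both $\varphi$ and $\rho_0\varphi'$ are continuous at $\pi/4$. Thus $\varphi$ is a positive eigenfunction, and its eigenvalue $\gamma^2$ is the lowest and is simple. Since $u$ is also positive on this quadrant,
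$$u=A\,r^\gamma\varphi+w,\qquad A>0,\qquad\int_{\mathbb B_\delta}|\nabla w|^2=o(\delta^{2\gamma}).$$
This proves the first claim.

The function $|\nabla(r^\gamma\varphi)|^2$ equals $\gamma^2r^{2\gamma-2}$ on the heavy sectors and $K\gamma^2r^{2\gamma-2}$ on the light ones. The sets $S_+$ and $S_-$ have equal $\rho_0$-mass, and $r^{2\gamma-2}$ varies on their union by a factor less than $K$. By scaling, for all small $\delta$,
$$\int\chi_\delta\,\rho_0|\nabla u|^2\ge c\,\delta^{2\gamma}.$$

Let $u'$ be the potential for $\rho'=\rho_{\delta,t}$. Subtracting the two equations gives
$$\int\rho'\nabla(u'-u)\cdot\nabla f=-t\int\chi_\delta\,\rho_0\nabla u\cdot\nabla f.$$
With $f=u'-u$, Cauchy–Schwarz gives $\int\rho'|\nabla(u'-u)|^2\le Ct^2\delta^{2\gamma}$. By (8),
$$G_0-G_{\delta,t}=t\int\chi_\delta\,\rho_0|\nabla u|^2-\int\rho'|\nabla(u'-u)|^2\ge(ct-Ct^2)\,\delta^{2\gamma}.$$
Taking $t_0$ small proves the second claim. ∎

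*Proof of Theorem 4, parts 2 and 3.* The loss $\int x_1\,d\rho_\theta$ has the same gradient $g_0=\int j\cdot e_1\in(0,1)$ in all these models. Testing (2) with $x_1$, and with the potential itself, gives $g_0^2\le G\le1$. So (C) holds for $\eta\le\eta_0=g_0^2$, and the natural gradients satisfy
$$g_0/G_{\delta,t}-g_0/G_0\ge c\,t\,\delta^{2\gamma}.\tag{9}$$

We use Le Cam's method. Suppose that the law of the data under the base model is within total variation $1/2$ of a mixture of alternatives, each with a target at distance at least $s$ from the base target. Then the minimax risk is at least $s^2/16$.

Take $n$ scales $\delta_1,\dots,\delta_n\le\delta_0$, any two differing by a factor of at least $2$. Put
$$\tau=\sqrt{\log(n+1)/N},\qquad t_i=\tau/\delta_i.$$
The functions $\chi_{\delta_i}$ have disjoint supports, mean zero under $\rho_0$, and second moments at most $\delta_i^2$. Each observed Jacobian equals $b(X)$, so it carries no information beyond $X$. The uniform mixture of the laws $\rho_{\delta_i,t_i}^{\otimes N}$ therefore has chi-square divergence from $\rho_0^{\otimes N}$ at most
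$$\frac{(1+\tau^2)^N-1}n\le1,$$
and hence total variation distance at most $1/2$. Provided all $t_i\le t_0$, inequality (9) gives
$$R_N\ge c\,\tau^2\min_i\delta_i^{4\gamma-2}.$$
For large $N$, the following choices are admissible.

- If $\gamma>1/2$, take $n=1$ and $\delta_1=\delta_0$. This gives $c/N$.
- If $\gamma<1/2$, take $n=1$ and $\delta_1=\tau/t_0$. This gives $cN^{-2\gamma}$.
- If $\gamma=1/2$, take all dyadic scales in $[N^{-1/4},\delta_0]$, mixing over scales as in adaptive testing (Spokoiny, 1996). Then $n$ is of order $\log N$, which gives $c(\log\log N)/N$.

For part 3, take $t=t_0$ and $\delta=(2N)^{-1/2}$. The two generators agree outside $\delta R$ for every $\theta$. With probability at least $1/2$, no $Z_n$ falls in $\delta R$, and then the enlarged observations coincide. By (9), the risk is at least $cN^{-2\gamma}$. ∎

*Proof of Corollary 6.* The reproducing property gives $\|\nabla f\|_\infty\le C\|f\|_{\mathcal H}$. Take $L^2$ norms over $\{x_1^2+x_2^2<\delta^2\}$ and use Proposition 5 to obtain
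$$c\,\delta^\gamma\le C\kappa+C\delta\kappa^{-c_*}.$$
Choosing $\kappa$ to be a small multiple of $\delta^\gamma$ gives $\delta^\gamma\le C\delta^{1-\gamma c_*}$ for all small $\delta$. Hence $c_*\ge1/\gamma-1$. ∎
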